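\documentclass[journal]{IEEEtran}

\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\Tr}{Tr}

\begin{document}

\title{A Short Proof of Global Stability for\\
Controlled Spin State Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Feedback can decide the outcome of a continuous measurement of angular
momentum. Van Handel, Stockton and Mabuchi demonstrated this for a linear
control law with two gains, by computer-assisted proofs for particular systems
of spin $\frac12$ and spin $1$. We give a short proof by hand, which combines
a local Lyapunov function with an extremal argument on invariant sets. It
shows that their law globally stabilizes the filter for every spin, every
target eigenstate, and every positive measurement strength and detector
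efficiency, provided that the first gain is positive and the second is
nonzero. This is the full range of parameters that they conjectured.
\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{ spin} that is monitored continuously settles into an
eigenstate of the measured component of its angular momentum. The measurement
alone leaves the choice of eigenstate to chance. As the collapse is gradual,
however, an observer has time to act on the record with a magnetic field, and
may hope to obtain a prescribed outcome in every run of the experiment.

Van Handel, Stockton and Mabuchi \cite{vsm} showed that this can be done with
a field that depends linearly on the conditional state. For three choices of
parameters, two with spin $\frac12$ and one with spin $1$, they established
global stability by finding a Lyapunov function on the whole state space. The
Lyapunov inequality was checked on a plot in one case and by semidefinite
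programming in the other two. They suggested that the same law works for all
spins and parameter values, and left this unproved. De Vries \cite{devries}
later gave a criterion for spin $\frac12$ in terms of the sign of an auxiliary
function, which he checked graphically in an example.

Analytic results in arbitrary dimension began with the switching controller of
Mirrahimi and van Handel \cite{mvh}. Tsumura \cite{tsumura} treated a
continuous law, closely related to that of \cite{vsm}, under a restriction on
the gains. Liang, Amini and Mason \cite{lam2,lamN} obtained exponential
convergence for classes of continuous laws; see \cite{review} for a survey.
The method that has emerged from this work is to prove stability near the
target, and then to show that the target can be approached from every initial
state. In \cite{lam2,lamN} the second part requires passing to a deterministic
control system by the support theorem \cite{sv}, steering that system, and
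deducing estimates on hitting times. For targets in the interior of the
spectrum, the steering argument assumes that the measurement dominates the
feedback on a certain hyperplane \cite[Lemma~6.1]{lamN}.

The purpose of this paper is to give a simple proof of the global stability
results of \cite{vsm}, in the generality conjectured there. We keep the
division into a local and a global part. The local part amounts to completing
a square. In the global part we construct no control trajectories and estimate
no hitting times. We observe instead that the initial states from which
convergence is least likely form a closed invariant set, and we show that
every nonempty closed invariant set contains the target. To do so we maximize
the population of the target over the set, and slide the maximizer along the
direction of the noise until the feedback vanishes. At that point there is
nothing for the measurement to dominate, so the size of the gains is
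irrelevant. To our knowledge this step and the general theorem are new. The
sources of the other ingredients are indicated where they are used.

Section~\ref{sec:filter} introduces the filter and a symmetry of its invariant
sets. In section~\ref{sec:control} we state the theorem and prove it, first
for spin $\frac12$ and then for arbitrary spin.

\section{The filter and its invariant sets}
\label{sec:filter}

We take the filtering equation as given, and refer to \cite{vsm} for its
derivation and physical meaning.

\subsection{The spin model}

Fix $j\in\{\frac12,1,\frac32,\ldots\}$. Let $J_x,J_y,J_z$ be the self-adjoint
spin matrices on $\mathbb{C}^{2j+1}$, with $[J_x,J_y]=iJ_z$ and its cyclic
permutations.\footnote{This convention agrees with the commutation relation
and with the spin $\frac12$ equations in \cite{vsm}. The matrix printed there
for $J_y$ has the opposite sign; with that matrix one should replace $B$ by
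$-B$.} The representation is irreducible and $J_x=-i[J_y,J_z]$, so no proper
nonzero subspace is invariant under both $J_y$ and $J_z$. Let $\psi_m$,
$m=-j,\ldots,j$, be orthonormal with $J_z\psi_m=m\psi_m$, and let
$\Pi_m=\psi_m\psi_m^*$ be the corresponding eigenstates. We choose a target
eigenvalue $m_d$ and write
\begin{equation*}
  \Pi=\Pi_{m_d},\qquad Z=J_z-m_d.
\end{equation*}

The state space is the compact convex set
$\mathcal{P}=\{\rho:\rho\ge0,\ \Tr\rho=1\}$. With
$\langle A\rangle=\Tr[\rho A]$, define the functions
\begin{equation*}
  x=\langle J_x\rangle,\quad z=\langle Z\rangle,\quad
  U=\langle Z^2\rangle,\quad p=\langle\Pi\rangle
\end{equation*}
on $\mathcal{P}$. By positivity, $\psi_m^*\rho\psi_m=0$ implies
$\rho\psi_m=0$. Hence $U$ vanishes only at $\Pi$, and by compactness the sets
$\{U\le\epsilon\}$, $\epsilon>0$, form a base of neighborhoods of $\Pi$.

Let $M>0$ be the measurement strength and $\eta\in(0,1]$ the detector
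efficiency, and put $\kappa=2\sqrt{M\eta}$. Under a feedback field $B(\rho)$
the conditional state obeys
\begin{equation}
\label{eq:filter}
  d\rho_t=b(\rho_t)\,dt+\kappa\,\sigma(\rho_t)\,dW_t,
\end{equation}
where $W_t$ is a Wiener process and
\begin{align*}
  b(\rho)&=-iB(\rho)[J_y,\rho]-\tfrac12M[Z,[Z,\rho]],\\
  \sigma(\rho)&=\tfrac12(Z\rho+\rho Z)-z\rho.
\end{align*}
This is the filter of \cite{vsm}, whose coefficients do not change when a
constant is subtracted from $J_z$. We write $\mathscr{L}$ for its generator.
If $A$ commutes with $Z$, then
\begin{equation}
\label{eq:moment}
  d\langle A\rangle=B\,\langle i[J_y,A]\rangle\,dt
  +\kappa\,(\langle ZA\rangle-z\langle A\rangle)\,dW_t.
\end{equation}

The only fact about the filter that we quote is that it is well posed
\cite[Props.~3.5--3.7]{mvh}. For $B\in C^1$ and each initial state
$\rho\in\mathcal{P}$, equation (\ref{eq:filter}) has a unique strong solution,
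which has continuous paths in $\mathcal{P}$. The solutions form a Markov
process, and $\rho\mapsto\mathbb{E}_\rho[f(\rho_t)]$ is continuous whenever
$f$ is. Otherwise we need only textbook stochastic calculus \cite{ry}.

\subsection{Tilting}

The flow of the vector field $\sigma$ is the exponential tilt
\begin{equation}
\label{eq:tilt}
  T_s\rho=\frac{e^{sZ/2}\rho\,e^{sZ/2}}{\Tr[\rho\,e^{sZ}]},\qquad
  \frac{d}{ds}T_s\rho=\sigma(T_s\rho).
\end{equation}
Let $m_-(\rho)$ and $m_+(\rho)$ be the smallest and the largest $m$ with
$\psi_m^*\rho\psi_m>0$. Keeping the leading exponential in (\ref{eq:tilt})
gives
\begin{equation}
\label{eq:ends}
  \lim_{s\to\pm\infty}T_s\rho=\Pi_{m_\pm(\rho)}.
\end{equation}

A set $K\subset\mathcal{P}$ is called {\it invariant} if every solution that
starts in $K$ a.s.\ stays in $K$ for all time. The next statement is a special
case of the support theorem \cite{sv}, for which the standard change of
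measure gives a direct proof.

\begin{proposition}
\label{pr:tilt}
Let $B\in C^1$, let $K$ be closed and invariant, and let $\rho\in K$. Then $K$
contains $T_s\rho$ for all $s\in\mathbb{R}$, and hence also
$\Pi_{m_\pm(\rho)}$.
\end{proposition}
\begin{IEEEproof}
Start the filter at $\rho$ and let $0<\epsilon\le1$. By the Cameron--Martin
theorem, $\tilde W_t=W_t-st/(\kappa\epsilon)$, $t\le\epsilon$, is a Wiener
process under an equivalent measure $\mathbb{Q}$. We have
\begin{equation*}
  \rho_t=\rho+\frac{s}{\epsilon}\int_0^t\sigma(\rho_u)\,du+R_t,
\end{equation*}
where $R_0=0$ and $dR_t=b(\rho_t)\,dt+\kappa\sigma(\rho_t)\,d\tilde W_t$. As
$b$ and $\sigma$ are bounded,
$\mathbb{E}_\mathbb{Q}\|R_t\|\le C\sqrt\epsilon$ for $t\le\epsilon$, with $C$
independent of $\epsilon$. The curve $T_{st/\epsilon}\rho$ solves the same
equation with $R=0$. If $\ell$ is a Lipschitz constant of $\sigma$ on
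$\mathcal{P}$, Gronwall's lemma gives
\begin{equation*}
  \mathbb{E}_\mathbb{Q}\|\rho_\epsilon-T_s\rho\|
  \le Ce^{\ell|s|}\sqrt\epsilon.
\end{equation*}
Since $\rho_\epsilon\in K$ holds $\mathbb{Q}$-a.s., this bounds the distance
from $T_s\rho$ to $K$. Now let $\epsilon\to0$.
\end{IEEEproof}

\section{Stabilization of an eigenstate}
\label{sec:control}

\subsection{The control law}

From now on $B$ is the law proposed in \cite{vsm},
\begin{equation}
\label{eq:law}
  B=G\,\langle J_xZ+ZJ_x\rangle+Hz,\qquad G>0,\quad H\ne0.
\end{equation}
As $x$ vanishes at every eigenstate, we have
\begin{equation}
\label{eq:signs}
  B(\Pi_m)=H(m-m_d).
\end{equation}
In particular $\Pi$ is a fixed point of (\ref{eq:filter}). We use the same
notion of stability as \cite{vsm}.

\begin{definition}
The fixed point $\Pi$ is {\it stable in probability} if
\begin{equation*}
  \lim_{\rho\to\Pi}\mathbb{P}_\rho\Big[\sup_{t\ge0}\|\rho_t-\Pi\|>\epsilon
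  \Big]=0\qquad\forall\epsilon>0.
\end{equation*}
It is {\it globally stable} if in addition $\mathbb{P}_\rho[\rho_t\to\Pi]=1$
for every $\rho\in\mathcal{P}$.
\end{definition}

\begin{theorem}
\label{th:main}
For every spin $j$, every $m_d\in\{-j,\ldots,j\}$, and all $M>0$,
$0<\eta\le1$, $G>0$ and $H\ne0$, the eigenstate $\Pi$ is globally stable for
the filter (\ref{eq:filter}) with feedback (\ref{eq:law}).
\end{theorem}

The condition $H\ne0$ is necessary, since otherwise every eigenstate is a
fixed point. For $j=\frac12$ and $m_d=-\frac12$, the law reads
$B=G\lambda+H\nu$ in the coordinates $\lambda=x$, $\nu=z$ of \cite{vsm}. The
three globally stable designs of that paper are thus the following cases of
Theorem~\ref{th:main}.
\begin{center}
\begin{tabular}{l|cccccc}
 & $j$ & $m_d$ & $M$ & $\eta$ & $G$ & $H$\\ \hline
circle   & $1/2$ & $-1/2$ & $1$ & $1$   & $1$ & $-1/2$\\
disc     & $1/2$ & $-1/2$ & $2$ & $1/2$ & $4$ & $-1$\\
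spin $1$ & $1$   & $0$    & $2$ & $1/2$ & $2$ & $1$
\end{tabular}
\end{center}

\subsection{Local stability}

The first term of (\ref{eq:law}) drives $U$ down, but the second may drive it
up. To compensate we use the fact that the measurement increases $z^2$ on
average, as in the proof of state reduction by Adler {\it et al.}\
\cite{adler}. Near the target $z^2$ is much smaller than $U$, so we can
subtract a large multiple of it from $U$ without losing positivity.

\begin{proposition}
\label{pr:local}
There is an $r>0$ such that, for all $0<\epsilon\le r$ and
$\rho\in\mathcal{P}$,
\begin{equation*}
  \mathbb{P}_\rho\Big[\sup_{t\ge0}U(\rho_t)\le\epsilon
  \text{ and }\rho_t\to\Pi\Big]\ge1-\frac{2U(\rho)}{\epsilon}.
\end{equation*}
In particular, $\Pi$ is stable in probability.
\end{proposition}
\begin{IEEEproof}
Choose $k$ with $k\kappa^2>1+H^2/(4G)$ and put $V=U-kz^2$. From
(\ref{eq:moment}) and $i[J_y,Z]=-J_x$ we get
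\begin{align*}
  \mathscr{L}U&=-B\,\langle J_xZ+ZJ_x\rangle=-B(B-Hz)/G,\\
  \mathscr{L}(z^2)&=-2Bxz+\kappa^2(U-z^2)^2.
\end{align*}
The eigenvalues of $Z$ are integers, so $|z|\le U$. Completing the square in
$B$, we find on $\{U\le1\}$
\begin{align*}
  \mathscr{L}V&=\frac{-B^2+Bz(H+2kGx)}{G}-k\kappa^2(U-z^2)^2\\
  &\le U^2\left[\frac{(H+2kGx)^2}{4G}-k\kappa^2(1-U)^2\right].
\end{align*}
At $\Pi$ we have $x=U=0$, and the bracket is less than $-1$. Hence for a
sufficiently small $r>0$
\begin{equation*}
  \mathscr{L}V\le-U^2,\qquad \tfrac12U\le V\le U\qquad
  \text{on }\{U\le r\}.
\end{equation*}

We may assume $U(\rho)<\epsilon$. Let $\tau$ be the first time at which
$U(\rho_t)=\epsilon$. Then
\begin{equation*}
  S_t=V(\rho_{t\wedge\tau})+\int_0^{t\wedge\tau}U(\rho_u)^2\,du
\end{equation*}
is a nonnegative supermartingale. As $S_0\le U(\rho)$ and $S_t\ge\epsilon/2$
on $\{\tau\le t\}$, we obtain
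$\mathbb{P}_\rho[\tau<\infty]\le2U(\rho)/\epsilon$. Moreover $S_t$ has a
finite limit a.s. On $\{\tau=\infty\}$ the integral is therefore finite and
$V(\rho_t)$ converges. Its limit must be zero because $V^2\le U^2$, so
$\rho_t\to\Pi$.
\end{IEEEproof}

\subsection{From local to global stability}

The probability of convergence is a harmonic function of the initial state.
The classical minimum principle for such functions reduces the theorem to a
question about invariant sets.

\begin{proposition}
\label{pr:global}
If every nonempty closed invariant set contains $\Pi$, then $\Pi$ is globally
stable.
\end{proposition}
\begin{IEEEproof}
Let $h(\rho)=\mathbb{P}_\rho[\rho_t\to\Pi]$, so that
$h(\rho)=\mathbb{E}_\rho[h(\rho_t)]$ by the Markov property. The continuous
function $f=\max(1-2U/r,0)$ satisfies $f(\Pi)=1$, and $f\le h$ by
Proposition~\ref{pr:local}. Fatou's lemma gives
\begin{equation*}
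  h(\rho)\le\liminf_{t\to\infty}\mathbb{E}_\rho[f(\rho_t)]
  \le\sup_{t\ge0}\mathbb{E}_\rho[f(\rho_t)]\le h(\rho).
\end{equation*}
Thus $h$ is a supremum of continuous functions. It is lower semicontinuous,
and attains its minimum on a nonempty closed set $K$. For $\rho\in K$ the
identity $\mathbb{E}_\rho[h(\rho_t)]=\min h$ forces $\rho_t\in K$ a.s.\ for
each $t$, so $K$ is invariant by continuity of the paths. Hence $\Pi\in K$,
and $\min h=h(\Pi)=1$.
\end{IEEEproof}

For the rest of this section we suppose that $K$ is a nonempty closed
invariant set with $\Pi\notin K$, and seek a contradiction. By
Proposition~\ref{pr:tilt},
\begin{equation}
\label{eq:notend}
  m_-(\rho)\ne m_d\quad\text{and}\quad m_+(\rho)\ne m_d
  \qquad\forall\rho\in K.
\end{equation}

\subsection{A first case: spin $\frac12$}

When there are only two levels, (\ref{eq:notend}) says that $K$ consists of
the single point $\Pi_{-m_d}$. The drift at this point is
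$-iB[J_y,\Pi_{-m_d}]$, which is nonzero by (\ref{eq:signs}). So $K$ is not
invariant. This proves Theorem~\ref{th:main} for $j=\frac12$, and with it
global stability on the circle and on the disc.

\subsection{Arbitrary spin}
\label{sec:higher}

For higher spin the target may lie between other levels, where tilting alone
does not reach it. We argue in two steps.

\subsubsection{The target is populated somewhere on $K$}

This follows from irreducibility; related arguments with kernels and invariant
subspaces appear in \cite[Prop.~4.5]{lamN} and \cite{ld}. Define
\begin{equation*}
  K'=\{\rho\in K:B(\rho)\ne0\},\qquad N=\bigcap_{\rho\in K'}\ker\rho.
\end{equation*}
By Proposition~\ref{pr:tilt}, $K$ contains an eigenstate. It differs from
$\Pi$, so it lies in $K'$ by (\ref{eq:signs}). Hence $N$ is a proper subspace.

Take $v\in N$ and start the filter at any $\rho\in K'$. The solution stays in
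$K'$ up to a positive stopping time, and until then $\rho_tv=0$. The
martingale part and the drift of $\rho_tv$ must then vanish separately, which
by continuity gives $\sigma(\rho)v=b(\rho)v=0$. The first equation reads
$\rho Zv=0$. As $\rho\in K'$ was arbitrary, $ZN\subset N$. Consequently
$[Z,[Z,\rho]]v=0$, and the second equation reads $iB(\rho)\,\rho J_yv=0$. Thus
$J_yN\subset N$ as well, and irreducibility gives $N=\{0\}$. In particular
$\rho\psi_{m_d}\ne0$ for some $\rho\in K$, so
\begin{equation*}
  c=\max_{\rho\in K}p(\rho)>0.
\end{equation*}

\subsubsection{The maximal population can be exceeded}

Let $\hat\rho\in K$ attain the maximum. As $c>0$, (\ref{eq:notend}) gives
$m_-(\hat\rho)<m_d<m_+(\hat\rho)$. By (\ref{eq:ends}) and (\ref{eq:signs}),
the limits of $B(T_s\hat\rho)$ as $s\to\pm\infty$ have opposite signs. The
intermediate value theorem provides an $s_0$ for which
\begin{equation*}
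  \rho_0=T_{-s_0}\hat\rho\in K,\qquad B(\rho_0)=0.
\end{equation*}
Now consider the function
\begin{equation*}
  g(\rho,s)=\Tr[\rho\,(ce^{sZ}-\Pi)]
  =\Tr[\rho\,e^{sZ}]\,\big(c-p(T_s\rho)\big).
\end{equation*}
It is nonnegative on $K\times\mathbb{R}$ by Proposition~\ref{pr:tilt}, and it
vanishes at $(\rho_0,s_0)$. Its derivative in $s$ therefore vanishes there
too:
\begin{equation}
\label{eq:critical}
  \Tr[\rho_0Ze^{s_0Z}]=0.
\end{equation}

Start the filter at $\rho_0$ and set $s_t=s_0-\kappa W_t$, so that the tilt
cancels the noise as in the Doss--Sussmann transformation
\cite{doss,sussmann}. The matrix $A_t=e^{s_tZ}$ satisfies
\begin{equation*}
  dA_t=\tfrac12\kappa^2Z^2A_t\,dt-\kappa ZA_t\,dW_t.
\end{equation*}
By (\ref{eq:moment}) and It\^o's product rule, the drift of $g(\rho_t,s_t)$ is
\begin{multline*}
  B\,\langle i[J_y,cA_t-\Pi]\rangle
  +\tfrac12c\kappa^2\langle Z^2A_t\rangle\\
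  -c\kappa^2\big(\langle Z^2A_t\rangle-z\langle ZA_t\rangle\big).
\end{multline*}
The drift and diffusion coefficients are continuous in $t$ and bounded by a
constant times $e^{2j\kappa|W_t|}$, so we may take expectations and
differentiate at $t=0$. Using $B(\rho_0)=0$ and (\ref{eq:critical}), we obtain
\begin{equation*}
  \frac{d}{dt}\,\mathbb{E}[g(\rho_t,s_t)]\Big|_{t=0}
  =-\tfrac12c\kappa^2\Tr[\rho_0Z^2e^{s_0Z}].
\end{equation*}
This is strictly negative, as $\rho_0\ne\Pi$. But $g(\rho_t,s_t)$ starts at
zero and is a.s.\ nonnegative, because $K$ is invariant. We have reached a
contradiction.

Every nonempty closed invariant set therefore contains $\Pi$, and
Theorem~\ref{th:main} follows from Proposition~\ref{pr:global}.
\hfill$\blacksquare$

\section{Conclusion}

We have shown that the linear law of \cite{vsm} stabilizes its target globally
for every spin, whenever $M,\eta,G>0$ and $H\ne0$. The proof separates the
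roles of the two gains. Positivity of $G$ is used only near the target.
Section~\ref{sec:higher} uses only that $B$ is continuously differentiable,
and that $B(\Pi_m)$ has one strict sign for $m>m_d$ and the opposite sign for
$m<m_d$. This is why no relation between the gains and the measurement
strength appears.

The argument is qualitative. Unlike the analysis in \cite{lam2,lamN} it gives
no rate of convergence, and so it does not say how the gains should be tuned.
As in \cite{vsm}, we have also assumed that the filter is matched to the
system. Whether the extremal argument extends to filters with an incorrect
initial state or incorrect parameters is a natural next question.

\end{document}
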